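# Order-Optimal Disturbance Robustness of Adaptive High Order Control Barrier Functions with Unmatched Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness a high order control barrier function (HOCBF) can lose when unknown parameters reach the constraint $d$ derivatives before the input does. The parameters enter the drift linearly and lie in a convex polytope. Inputs are bounded, the state is measured exactly, and an additive disturbance has a known bound $\delta$. The HOCBF condition, with linear class $\mathcal K$ functions, is assumed on a compact set for each parameter value separately. We construct a quadratic programming safety filter that needs no excitation. With fast enough sampling, and while the state remains in that set, its violation from a safe initial state is at most of order $\delta$ for $d\le1$, $\delta\sqrt{\log(1/\delta)}$ for $d=2$, and $\delta^{1/(d-1)}$ for $d\ge3$. No causal controller improves these orders over this class. For $d\ne2$ the lower bound holds on a fixed linear plant. For $d=2$ it holds on a fixed plant with Hölder continuous vector fields, and on analytic plants that depend on $\delta$.

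## I. Introduction

Control barrier functions (CBFs) [1] and their high order versions [2], [3] are valued in part for their robustness [4], [5]. If the model is known and the class $\mathcal K$ functions are linear, a disturbance of size $\delta$ causes a violation of order $\delta$ on compact sets. Adaptive CBFs [6], [7] extend the safety guarantee to plants with unknown parameters. Cohen and Belta [8] treated constraints of high relative degree and showed that their controller inherits the robustness properties of [4]. They assume that the parameters do not appear before the input when the constraint is differentiated, and they list the relaxation of this assumption as future work. The assumption is kept in [9].

Several later designs allow unmatched uncertainty. The closest is that of Lopez and Slotine [10], who require a barrier for each model separately and adjust the adaptation gain online, for plants without disturbances. Daş et al. [11] tighten backup CBF constraints by certified estimation error bounds, which can make the filter infeasible. Unmatched disturbances are handled by robust backstepping in [12]. In discrete time, Ho et al. [13] obtain finite mistake bounds by selecting models consistent with the data. Known limits on adaptation include the exact minimax peak of a scalar discrete-time plant [14] and regret lower bounds for safe controllers [15]. We are not aware of a result that gives the best achievable disturbance robustness in terms of how early the parameters enter.

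In this paper we give that result for bounded inputs, linear class $\mathcal K$ functions, exact state measurements and a known disturbance bound $\delta$. Suppose that the parameters enter $d$ derivatives before the input, and that each model in a convex family satisfies the HOCBF condition on a compact operating set. Then the optimal worst-case violation has order

$$
\omega_d(\delta):=\begin{cases}\delta,& d\le 1,\\ \delta\sqrt{\log(1/\delta)},& d=2,\\ \delta^{1/(d-1)},& d\ge3.\end{cases}\tag{1}
$$

The setting of [8] has $d=0$. Over our class of plants, that assumption can therefore be relaxed by exactly one derivative if the violation is to remain linear in $\delta$. The condition $d\le1$ is the analogue of extended matching in adaptive stabilization [16].

The upper bound (Theorem 1) uses a filter that enforces the ordinary HOCBF condition for one pessimistic parameter estimate. The idea of acting on a unique worst-case model comes from minimax control [17], [18]. The new step is to show that the barrier is nearly affine on the set of parameters consistent with the data, so that a small regularizer makes the worst case unique. The lower bounds (Theorem 2) apply to all causal controllers. The one for $d=2$ uses either non-Lipschitz vector fields or a plant that depends on $\delta$ (Remark 2).

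## II. Mathematical Preliminaries

We study the system

$$
\dot x=f(x)+Y(x)\theta+g(x)u+w,\tag{2}
$$

where $f,Y,g$ are known and continuous on $\mathbb R^n$. The input lies in a compact convex set $\mathcal U\subset\mathbb R^m$, and the unknown constant $\theta$ lies in a known convex polytope $\Theta\subset\mathbb R^p$. A disturbance is *admissible* if it is measurable and $\|w(t)\|\le\delta$, where $\delta\in(0,1/e]$ is known. Solutions are absolutely continuous, and our upper bounds hold for every solution.

The constraint is $h(x)\ge0$. Fix gains $a_1,\dots,a_r>0$. For a candidate parameter $\vartheta\in\mathbb R^p$, set $\psi_0:=h$ and

$$
\begin{aligned}
\psi_i(x,\vartheta)&:=\nabla\psi_{i-1}\,(f+Y\vartheta)+a_i\psi_{i-1},\qquad 1\le i<r,\\
\psi_r(x,\vartheta,u)&:=\nabla\psi_{r-1}\,(f+Y\vartheta+gu)+a_r\psi_{r-1},
\end{aligned}
$$

where $\nabla$ is the gradient in $x$. These functions are polynomials in $\vartheta$. We assume throughout that $\psi_0,\dots,\psi_{r-1}$ have continuously differentiable coefficients and that $\nabla\psi_i\,g\equiv0$ for $i\le r-2$. The safe set of the model $\vartheta$ is

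$$
\mathcal C(\vartheta):=\{x\mid\psi_i(x,\vartheta)\ge0,\ 0\le i<r\}.
$$

**Definition 1.** Let $s$ be the least $i<r$ for which $\psi_i$ depends on $\vartheta$, with $s:=r$ if there is none. The *relative degree gap* is $d:=r-s$.

Thus $0\le d<r$, and $\psi_s$ is affine in $\vartheta$.

**Assumption 1.** There is a compact set $\mathcal X$ such that $\max_{u\in\mathcal U}\psi_r(x,\vartheta,u)\ge0$ for all $x\in\mathcal X$ and $\vartheta\in\Theta$.

This is the inequality of [8, Def. 3] without its uncertainty buffer. Different models may require different inputs.

Write $\partial_v$ for the derivative in $\vartheta$ along a unit vector $v$. Let $L\ge1$ be a bound on $\mathcal X\times\Theta\times\mathcal U$, for all unit vectors $v,v'$ and all $i<r$, on

$$
\|\vartheta\|,\quad\|Y\|,\quad|\partial_v\partial_{v'}\psi_r|,\quad\|\nabla\psi_i\|,\quad\|\nabla\partial_v\psi_i\|,\quad\|\nabla\partial_v\partial_{v'}\psi_i\|.
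$$

The letter $C$ denotes positive constants that depend only on $L,p,r,a_1,\dots,a_r$.

The prediction error of the model $\vartheta$ is $\varepsilon(t,\vartheta):=Y(x(t))(\theta-\vartheta)+w(t)$. Along (2), for almost every $t$ and all $\vartheta$,

$$
\tfrac{d}{dt}\psi_i(x(t),\vartheta)=\psi_{i+1}-a_{i+1}\psi_i+\nabla\psi_i\,\varepsilon(t,\vartheta),\qquad0\le i<r.\tag{3}
$$

In particular, a controller that knows $\theta$ and enforces $\psi_r\ge0$ achieves $h\ge-C\delta$ from $\mathcal C(\theta)$ while the state remains in $\mathcal X$.

## III. Pessimistic Adaptive Safety Filters

This section constructs a filter that attains (1). We fix a solution that lies in $\mathcal X$ on $[0,T]$ and consider only times in that interval. Put $a:=a_r$ and

$$
F(t,\vartheta):=\psi_{r-1}(x(t),\vartheta)-e^{-at}\psi_{r-1}(x(0),\vartheta).
$$

By (3),

$$
\dot F+aF=\psi_r+\nabla\psi_{r-1}\,\varepsilon,\qquad F(0,\cdot)=0.\tag{4}
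$$

The goal is to keep $F(t,\theta)\ge-C\omega_d(\delta)$.

The input is updated at the times $t_k=k\Delta$. Let $\Lambda\ge1$ be a Lipschitz constant of $\psi_r$ in $\vartheta$ on $\mathcal X\times\Theta\times\mathcal U$. We call $\Delta>0$ *admissible* if two conditions hold:

1. $\Delta\le\min\{1/(2a),\,\delta^2/\Lambda^2\}$.
2. Along any solution in $\mathcal X$, for fixed $\vartheta,\vartheta'\in\Theta$ and $u\in\mathcal U$, each of $Y(x(t))(\vartheta-\vartheta')$, $\psi_r(x(t),\vartheta,u)$ and $F(t,\vartheta)$ changes by at most $\delta$ within time $\Delta$.

Every small enough $\Delta$ is admissible, by uniform continuity and because $\dot x$ is bounded on $\mathcal X$.

We record integral data as in [8], [19] and use them for set membership. Let $\Theta_0:=\Theta$, and let $\Theta_{k+1}$ consist of those $\vartheta\in\Theta_k$ for which

$$
\Big\|x(t_{k+1})-x(t_k)-\int_{t_k}^{t_{k+1}}(f+Y\vartheta+gu)\,dt\Big\|\le\delta\Delta.\tag{5}
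$$

These sets are compact, convex and nested, and they contain $\theta$. If $\vartheta\in\Theta_k$, the average of $Y(x)(\theta-\vartheta)$ over each past window has norm at most $2\delta$. For admissible $\Delta$ and $k\ge1$, it follows that

$$
\|Y(x(t))(\theta-\vartheta)\|\le3\delta,\qquad\|\varepsilon(t,\vartheta)\|\le4\delta\qquad(\vartheta\in\Theta_k,\ t\le t_k).\tag{6}
$$

When $d\le1$, $F$ is affine in $\vartheta$. When $d\ge2$, we put $\kappa:=1/(d-1)$ and bound the curvature of $F$ by an interpolation argument of Landau–Kolmogorov type.

**Lemma 1.** *Let $d\ge2$, let $\Delta$ be admissible, and let $k\ge1$ and $\vartheta\in\Theta_k$. Suppose that $v,v'$ are unit vectors and that $\eta\ge\delta$ bounds $\|Y(x(t))v\|$ and $\|Y(x(t))v'\|$ on $[0,t_k]$. Then*

$$
|\partial_v\partial_{v'}F(t_k,\vartheta)|\le C\eta^\kappa.
$$

*Proof.* Since $\|Y\|\le L$, we may assume $\eta\le L$. Put $\tau:=\eta^\kappa\le L$ and $z_i(t):=\partial_v\partial_{v'}\psi_i$, evaluated along the solution at $\vartheta$. Both sides of (3) are polynomials in $\vartheta$. Differentiating them twice gives

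$$
\dot z_i=z_{i+1}-a_{i+1}z_i+\rho_i,
$$

where

$$
\rho_i=(\nabla\partial_v\partial_{v'}\psi_i)\,\varepsilon-(\nabla\partial_v\psi_i)\,Yv'-(\nabla\partial_{v'}\psi_i)\,Yv.
$$

By (6), $|\rho_i|\le6L\eta=6L\tau^{d-1}$. As $\psi_s$ is affine in $\vartheta$, we have $z_s\equiv0$, and hence $|z_{s+1}|=|\rho_s|\le6L\tau^{d-1}$. Also $|z_r|\le L$.

If $t_k\le\tau$, then (4) gives

$$
|\partial_v\partial_{v'}F(t_k,\vartheta)|\le\int_0^{t_k}|z_r+\rho_{r-1}|\,dt\le C\tau.
$$

Otherwise, take any interval $[t',t'+\tau]\subset[0,t_k]$ and define

$$
\zeta_j(\lambda):=\tau^{j-d}z_{s+j}(t'+\tau\lambda),\qquad\lambda\in[0,1],\quad1\le j\le d-1.
$$

Then $|\zeta_1|\le6L$ and $\zeta'=A_\tau\zeta+\pi$. The matrix $A_\tau$ has diagonal entries $-\tau a_{s+j+1}$, ones on the superdiagonal, and zeros elsewhere. The forcing is $\pi_j=\tau^{j+1-d}\rho_{s+j}$, with $z_r$ added when $j=d-1$, so $|\pi_j|\le6L\tau^j+L\le C$.

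The pair $(A_\tau,[1\ 0\ \cdots\ 0])$ is observable for every $\tau\in[0,L]$. By continuity and compactness, its observability Gramian on $[0,1]$ is at least $I/C$. The forced response is bounded by $C$, so the first component of the free response is also bounded by $C$. The Gramian bound gives $\|\zeta(0)\|\le C$, and hence $\|\zeta\|\le C$ on $[0,1]$.

Such intervals cover $[0,t_k]$, so $|z_{r-1}|=\tau|\zeta_{d-1}|\le C\tau$ throughout. The claim follows from $\partial_v\partial_{v'}F(t_k,\vartheta)=z_{r-1}(t_k)-e^{-at_k}z_{r-1}(0)$. ∎

The curvature can thus be large only in directions that the data have already constrained, and in those directions it can be offset cheaply. We do so with a regularizer $R_k$. Its construction borrows the accumulated quadratic penalties of [20] and the determinant doubling argument of [21].

For $d\le1$, set $R_k(\vartheta):=\delta\|\vartheta\|^2$. For $d\ge2$, let $\mathbb B$ be the closed unit ball and let $E_k$ be the ellipsoid of least volume containing

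$$
K_k:=(\Theta_k-\Theta_k)+\delta\mathbb B.
$$

Since $K_k$ is a convex body symmetric about the origin, John's theorem [22] states that $E_k$ is centered at the origin and $p^{-1/2}E_k\subset K_k\subset E_k$. Let $b_1,\dots,b_p$ be orthonormal principal directions of $E_k$, with semi-axis lengths $W_1,\dots,W_p$, and put $\phi_i:=W_i^{-\kappa}b_i$.

Start from $Q=I$ and $S(\vartheta)=\|\vartheta\|^2$. At each time $t_k$, choose any $\vartheta^\circ\in\Theta_k$ and go through $i=1,\dots,p$. Whenever $\phi_i^\top Q^{-1}\phi_i>1$, make a *record of width $W_i$*:

$$
Q\leftarrow Q+\phi_i\phi_i^\top,\qquad S(\vartheta)\leftarrow S(\vartheta)+\big(\phi_i^\top(\vartheta-\vartheta^\circ)\big)^2.
$$

Call the results $Q_k$ and $S_k$. The Hessian of $S_k$ is $2Q_k$, and $\phi_i\phi_i^\top\preceq Q_k$ for every $i$. With $\ell:=\sqrt{\log(1/\delta)}$ for $d=2$ and $\ell:=1$ for $d\ge3$, define

$$
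R_k(\vartheta):=\Gamma\delta^\kappa\big(\ell\|\vartheta\|^2+S_k(\vartheta)/\ell\big).\tag{7}
$$

**Lemma 2.** *There is a gain $\Gamma>0$, depending only on $L,p,r,a_1,\dots,a_r$, such that for admissible $\Delta$ and every $k$:*

1. *the function $J_k:=F(t_k,\cdot)+R_k$ has Hessian at least $2\delta I$ on $\Theta_k$;*
2. *$0\le R_k\le R_{k+1}$ and $R_k(\theta)\le C\omega_d(\delta)$.*

*Proof.* Both claims are immediate for $d\le1$, so let $d\ge2$.

For the first claim, $\delta\mathbb B\subset K_k\subset3L\mathbb B$ gives $\delta\le W_i\le3L\sqrt p$. Suppose $k\ge1$. Since $W_ib_i/\sqrt p\in K_k$, (6) gives

$$
\|Y(x(t))b_i\|\le7L\sqrt p\,\delta/W_i\qquad(t\le t_k),
$$

and the right side is at least $\delta$. Let $H$ be the Hessian of $F(t_k,\cdot)$ at a point of $\Theta_k$. By Lemma 1,

$$
|b_i^\top Hb_j|\le C\delta^\kappa(W_i^{-\kappa}+W_j^{-\kappa}).
$$

This also holds for $k=0$, where $H=0$. For every $v\in\mathbb R^p$ we obtain

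$$
|v^\top Hv|\le2C\delta^\kappa\sum_i|b_i^\top v|\sum_j|\phi_j^\top v|\le C_1\delta^\kappa\|v\|\,(v^\top Q_kv)^{1/2},
$$

with $C_1$ independent of $\Gamma$. The Hessian form of $R_k$ is

$$
2\Gamma\delta^\kappa\big(\ell\|v\|^2+v^\top Q_kv/\ell\big)\ge4\Gamma\delta^\kappa\|v\|\,(v^\top Q_kv)^{1/2}.
$$

Take $\Gamma:=(C_1+2)/4$. The first claim follows from $Q_k\succeq I$ and $\delta^\kappa\ge\delta$.

For the second claim, nonnegativity and monotonicity hold by construction. Fix an integer $j\ge0$ and consider the first $M$ records of width at least $2^{-j}$. Add their matrices $\phi\phi^\top$ to $I$ in order. Each partial sum $Q'$ is dominated by the matrix $Q$ in use when the next of these records is made. Hence $\phi^\top Q'^{-1}\phi>1$, and that record at least doubles $\det Q'$. Since $\|\phi\|^2\le4^j$,

$$
2^M\le(1+M4^j)^p,\qquad\text{so}\qquad M\le C(1+j).
$$

A record of width $W$ adds at most $W^{2-2\kappa}$ to $S(\theta)$, because $\theta-\vartheta^\circ\in E_k$. For $d=2$ this amount is $1$, and there are at most $C\log(1/\delta)$ records because all widths are at least $\delta$. For $d\ge3$ the amount is at most $CW$, so the total is at most $C\sum_{j\ge0}(1+j)2^{-j}\le C$. In both cases $S_k(\theta)\le C\ell^2$, and (7) gives $R_k(\theta)\le C\ell\delta^\kappa=C\omega_d(\delta)$. ∎

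**Definition 2.** Given a nominal policy $k_d$, the *pessimistic filter* computes

$$
\hat\theta_k:=\operatorname*{argmin}_{\vartheta\in\Theta_k}J_k(\vartheta)\tag{8}
$$

and applies on $[t_k,t_{k+1})$ the input

$$
u_k:=\operatorname*{argmin}_{u\in\mathcal U}\tfrac12\|u-k_d(x(t_k),t_k)\|^2\quad\text{s.t.}\quad\psi_r(x(t_k),\hat\theta_k,u)\ge0.\tag{9}
$$

Problem (8) is strongly convex by Lemma 2. Problem (9) is the usual HOCBF quadratic program, with no buffer, and it is feasible under Assumption 1.

To state the guarantee, let $\bar\psi_0,\dots,\bar\psi_{r-1}$ solve

$$
\dot{\bar\psi}_i=\bar\psi_{i+1}-a_{i+1}\bar\psi_i,\qquad\bar\psi_r:=0,\qquad\bar\psi_i(0)=\psi_i(x(0),\theta).
$$

These functions decay exponentially, and they are nonnegative if $x(0)\in\mathcal C(\theta)$.

**Theorem 1.** *Let Assumption 1 hold and run the pessimistic filter with an admissible sampling period. For every $\theta\in\Theta$, every admissible disturbance, and every solution that lies in $\mathcal X$ on $[0,T]$,*

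$$
\psi_i(x(t),\theta)\ge\bar\psi_i(t)-C\omega_d(\delta),\qquad0\le i<r,\quad t\in[0,T].\tag{10}
$$

*In particular, $h(x(t))\ge-C\omega_d(\delta)$ on $[0,T]$ if $x(0)\in\mathcal C(\theta)$.*

*Proof.* Let $P_k:=J_k(\hat\theta_k)$, so that $P_0\ge0$. Fix $\vartheta\in\Theta_{k+1}$ and put $\lambda:=\|\vartheta-\hat\theta_k\|$. Strong convexity on the convex set $\Theta_k$ gives $J_k(\vartheta)\ge P_k+\delta\lambda^2$.

On $[t_k,t_{k+1}]$, (9) and the admissibility of $\Delta$ give $\psi_r(x(t),\vartheta,u_k)\ge-\Lambda\lambda-\delta$. By (6), $|\nabla\psi_{r-1}\,\varepsilon(t,\vartheta)|\le4L\delta$ on the same interval. Integrate (4), and use $R_{k+1}\ge e^{-a\Delta}R_k$ and $e^{-a\Delta}\ge1/2$:

$$
\begin{aligned}
J_{k+1}(\vartheta)&\ge e^{-a\Delta}J_k(\vartheta)-\Delta(\Lambda\lambda+5L\delta)\\
&\ge e^{-a\Delta}P_k+\tfrac12\delta\lambda^2-\Lambda\Delta\lambda-5L\delta\Delta\\
&\ge e^{-a\Delta}P_k-\frac{\Lambda^2\Delta^2}{2\delta}-5L\delta\Delta\\
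&\ge e^{-a\Delta}P_k-6L\delta\Delta.
\end{aligned}
$$

Minimizing over $\vartheta$ bounds $P_{k+1}$ by the same expression. Since $1-e^{-a\Delta}\ge a\Delta/2$, it follows that $P_k\ge-12L\delta/a$ for all $k$. As $\theta\in\Theta_k$, Lemma 2 gives

$$
F(t_k,\theta)\ge P_k-R_k(\theta)\ge-C\omega_d(\delta).
$$

Between samples $F$ changes by at most $\delta\le\omega_d(\delta)$, which proves (10) for $i=r-1$. For $i<r-1$, (3) at $\vartheta=\theta$ gives $\dot\psi_i\ge\psi_{i+1}-a_{i+1}\psi_i-L\delta$. Subtracting the equation for $\bar\psi_i$ and integrating proves (10) by downward induction. ∎

The estimate also covers initial states in $\mathcal X\setminus\mathcal C(\theta)$, whose violation decays exponentially to $C\omega_d(\delta)$. A margin of the same size gives exact safety.

**Corollary 1.** *Let $\mu:=C\omega_d(\delta)$, with $C$ from (10). Suppose that $h-\mu$ satisfies Assumption 1 and that $x(0)$ lies in its safe set for the true parameter. Then the pessimistic filter for $h-\mu$, with an admissible sampling period, keeps $h\ge0$ while the state remains in $\mathcal X$.*

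*Proof.* Subtracting $\mu$ shifts each $\psi_i$ by a constant and leaves $L$ and $d$ unchanged. Apply Theorem 1. ∎

**Remark 1.** If $\mathcal C(\theta)$ lies in the interior of $\mathcal X$, then $\min_{i<r}\psi_i(\cdot,\theta)$ is bounded above by a negative constant on $\partial\mathcal X$. For small $\delta$, (10) then keeps solutions from $\mathcal C(\theta)$ inside $\mathcal X$, and the bound holds for all time. In the disturbance-free setting of [8], $\delta$ is a free design parameter. The violation can then be made arbitrarily small for every gap $d$.

## IV. Lower Bounds for Causal Controllers

We now show that (1) cannot be improved. A *causal controller* maps continuous state paths to measurable $\mathcal U$-valued inputs, in such a way that the path on $[0,t]$ determines the input almost everywhere on $[0,t]$. We require that, for every parameter in $\Theta$ and every admissible disturbance, each closed-loop solution on $[0,T]$, $T\ge0$, extends to $[0,\infty)$. The controller may know $\delta$ and everything about the plant except $\theta$. Its gain, memory and update rate are unrestricted.

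All plants below have $a_i=1$, $x(0)=0$ and $h=y_1$. We write $D:=\frac{d}{dt}+1$ and omit from the displayed equations the disturbance that is added to each one. Each plant contains the chain $Dy_i=y_{i+1}$, $1\le i<s$, and is a cascade of stable first order filters. Bounding the states one after another gives a box $\mathcal X\ni0$ that is invariant for all inputs, all parameters and all $\|w\|\le1$. This box fixes $L$ independently of $\delta$.

In each plant $\psi_i(0,\vartheta)=0$ for $i<r$. Integrating (3) at $\vartheta=\theta$ therefore gives

$$
\Big|h(x(t))-\int_0^tG(t-t')\,\psi_r(x(t'),\theta,u(t'))\,dt'\Big|\le rL\delta,\qquad G(t):=\frac{t^{r-1}e^{-t}}{(r-1)!}.\tag{11}
$$

Here $0\le G\le1$, and we put $G_0:=\min_{[1/2,1]}G>0$.

The first plant is linear and has gap $d\ge3$. Let $\Theta=[-1,1]$, $\mathcal U=[-1,1]\times[1,2]$ and

$$
\begin{aligned}
Dy_s&=z_1+\theta v_1,& Dv_1&=v_2-2\theta z_2,\\
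Dv_i&=v_{i+1}\quad(2\le i\le d),\qquad& Dz_i&=z_{i+1}\quad(1\le i\le d),
\end{aligned}\tag{12}
$$

where $v_{d+1}:=u_1$ and $z_{d+1}:=u_2$. Then $\psi_s=z_1+\vartheta v_1$, and $\psi_{s+j}=\vartheta v_{j+1}+(1-2\vartheta^2)z_{j+1}$ for $1\le j\le d$. In particular,

$$
\psi_r=\vartheta u_1+(1-2\vartheta^2)u_2.
$$

Every model has relative degree exactly $r$. Assumption 1 holds because $u=(\operatorname{sgn}\vartheta,1)$ gives $\psi_r=(1-|\vartheta|)(1+2|\vartheta|)\ge0$.

**Lemma 3.** *For all small $\delta$ and every causal controller for (12), there are $\theta\in\{-1,1\}$, an admissible disturbance and a closed-loop solution with*

$$
h(x(1))\le-G_0(\delta/5)^{1/(d-1)}+rL\delta.
$$

*Proof.* Put $\tau:=(\delta/5)^{1/(d-1)}$ and assume $\tau\le1/2$. Take a closed-loop solution on $[0,\tau]$ with parameter $0$ and no disturbance. Along it, $|v_1|\le t^d$ and $|z_2|\le2t^{d-1}$, so

$$
\|Y(x(t))\|\le|v_1|+2|z_2|\le5t^{d-1}\le\delta.
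$$

The same path and input therefore solve (2) for $\theta=\pm1$, with the admissible disturbances $w=\mp Y(x(t))$. Extend both solutions with $w=0$.

For $\theta=\pm1$ we have $\psi_r=\pm u_1-u_2\le0$ at all times. On $[0,\tau]$ the two inputs agree, so the two values of $\psi_r$ have average $-u_2\le-1$. Averaging (11) over the two signs proves the claim. ∎

For $d=2$, hiding one sign in this way costs only order $\delta$. The second plant lets the disturbance repeat that loss over many scales. Let $\Theta=[-1,1]^2$, $\mathcal U=[-1,1]$, $s=r-2$ and

$$
\begin{gathered}
Dy_s=v_0+\theta_1v_1+\theta_2v_2,\\
Dv_0=q_0,\qquad Dv_1=q_1+\theta_2z,\qquad Dv_2=q_2,\\
Dq_0=\chi u,\qquad Dq_1=-\chi,\qquad Dq_2=-\gamma u,\qquad Dz=\gamma,\\
D\xi_1=D\xi_2=0,
\end{gathered}\tag{13}
$$

where $\gamma:=\xi_1^{1/3}$ and $\chi:=\xi_2^{1/3}$ are real cube roots. Then $\psi_{r-1}=q_0+\vartheta_1(q_1+\vartheta_2z)+\vartheta_2q_2$ and

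$$
\psi_r=(\gamma\vartheta_2-\chi)(\vartheta_1-u).
$$

The gap is two, and Assumption 1 holds with $u=\vartheta_1$.

In the next proof the binary digits of $\theta_2$ are revealed one at a time, while $\theta_1$ is set by their majority. The resulting square root is the one familiar from the variation of bounded martingales [23].

**Lemma 4.** *There is $c>0$ such that, for all small $\delta$ and every causal controller for (13), there are $\theta\in\Theta$, an admissible disturbance and a closed-loop solution with*

$$
h(x(1))\le-c\,\delta\sqrt{\log(1/\delta)}.
$$

*Proof.* Put $\gamma_0:=\delta^{3/4}$ and $\tau:=\delta^{1/4}/16$, so that $\gamma_0\tau=\delta/16$. Let $N$ be the largest odd integer with $4^N\le\delta^{-1/4}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and define

$$
c_k:=\sum_{j\le k}2^{-j}\sigma_j,\qquad\Sigma:=\sum_{j\le N}\sigma_j,\qquad\theta:=(-\operatorname{sgn}\Sigma,\ c_N).
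$$

The boxes $B_k:=[-1,1]\times[c_k-2^{-k},c_k+2^{-k}]$ decrease from $B_0=\Theta$, and all contain $\theta$. Let $T_k:=\tau(2^k-1)$ for $0\le k\le N$ and $T_{N+1}:=1$. Call $[T_k,T_{k+1}]$ *stage $k$*. For small $\delta$, each stage is longer than $\delta$ and $T_N\le1/2$.

*Construction of the solution.* During the first $\delta$ time units of stage $k$, which we call its *transition*, the disturbance moves $\xi$ linearly to the point where $(\gamma,\chi)=(\gamma_0,\gamma_0c_k)$. It then holds $\xi$ there for the rest of the stage. Throughout, $|\xi_i|\le\delta^{9/4}$ and $|\gamma|,|\chi|\le\gamma_0$. The disturbance needed has norm at most $6\delta^{5/4}\le\delta/2$.

On stage $k<N$, let the closed loop evolve with the parameter $(0,c_k)$ and no other disturbance. Whatever the input, (13) gives

$$
|z|,\ |q_1|,\ |q_2|,\ |v_2|\le\gamma_0t,\qquad|v_1|\le\gamma_0t^2.
$$

Since $t\le\tau2^{k+1}$ on this stage, every $\vartheta\in B_k$ satisfies

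$$
\|Y(x)(\vartheta-(0,c_k))\|\le|v_1|+2^{-k}(|v_2|+|z|)\le\gamma_0\tau^24^N+4\gamma_0\tau\le\delta/2.
$$

By induction, and because the boxes are nested, the path on $[0,T_{k+1}]$ is a closed-loop solution with an admissible disturbance for *every* parameter in $B_k$. This includes $(0,c_{k+1})$, so the next stage can be constructed. We fix one continuation for each sequence $\sigma_1,\dots,\sigma_k$. The input on stage $k$ then depends only on those signs.

On stage $N$, continue with the parameter $\theta$. The whole path is a closed-loop solution for $\theta$ with an admissible disturbance.

*Expected loss.* Outside the transition of stage $k$, we have $\psi_r=\gamma_0(\theta_2-c_k)(\theta_1-u)$, which vanishes for $k=N$. For $k<N$, the variable $\theta_2-c_k$ has mean zero and is independent of $u$. By symmetry, $\mathbb E[\sigma_j\theta_1]=-\beta$ for every $j$, where $\beta:=\mathbb E|\Sigma|/N\le1$. Hence

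$$
\mathbb E\psi_r=-\gamma_0\beta\sum_{j=k+1}^N2^{-j}\le-\gamma_0\beta\,2^{-k-1}.
$$

During a transition $|\psi_r|\le4\gamma_0$, so these upper bounds are exceeded by at most $5\gamma_0$ there. Stage $k<N$ has length $\tau2^k$, and (11) gives

$$
\mathbb E\,h(x(1))\le-\tfrac12G_0N\beta\gamma_0\tau+5(N+1)\gamma_0\delta+rL\delta.
$$

Hölder's inequality, with $\mathbb E\Sigma^2=N$ and $\mathbb E\Sigma^4\le3N^2$, gives $N\beta\ge\sqrt{N/3}$. Therefore

$$
\mathbb E\,h(x(1))\le-\frac{G_0}{32}\,\delta\sqrt{N/3}+O(\delta).
$$

Since $N$ is of order $\log(1/\delta)$, some choice of signs satisfies the claim. ∎

**Theorem 2.** *For all integers $0\le d<r$ there are a plant (2) of gap $d$, satisfying Assumption 1 on an invariant box, and constants $c,\delta_0>0$ with the following property. The initial state $x(0)=0$ lies in $\mathcal C(\vartheta)$ for every $\vartheta\in\Theta$. Yet for every $\delta\in(0,\delta_0]$ and every causal controller, there are $\theta\in\Theta$, an admissible disturbance and a closed-loop solution with*

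$$
h(x(1))\le-c\,\omega_d(\delta).
$$

*For $d\ne2$ the plant is linear and $p=1$. For $d=2$ its vector fields are Hölder continuous on the box and $p=2$.*

*Proof.* Lemmas 3 and 4 cover $d\ge2$. For $d\le1$, take $\Theta=[-1,1]$ and the plant $Dy_i=y_{i+1}$ for $i<r$, $Dy_r=u\in[-1,0]$, $Dv=0$. When $d=1$, add $\theta v$ to the equation for $y_{r-1}$. Then $\psi_r=u$, so Assumption 1 holds. A constant disturbance $-\delta$ in the equation for $y_1$ forces $h(x(1))\le-(1-e^{-1})\delta$. ∎

For $d\ge2$ the obstruction persists when the initial state and the HOCBF condition both have a margin much larger than $\delta$.

**Corollary 2.** *Take the plant of Theorem 2 with $d\ge2$, and put $\mu:=c\,\omega_d(\delta)/2$. For all small $\delta$, a constant input that depends on $\theta$ keeps $h+\mu>0$ for all time under every admissible disturbance. No causal controller guarantees $h+\mu\ge0$ for all $\theta\in\Theta$ and all admissible disturbances.*

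*Proof.* The constant inputs used to verify Assumption 1 give $\psi_r\ge0$. By (11), they keep $h\ge-rL\delta>-\mu$. The second statement follows from Theorem 2. ∎

**Remark 2.** The cube roots in (13) are not Lipschitz, whereas [8] assumes locally Lipschitz vector fields. They can be replaced by $\tanh(\xi_i/\delta^2)$. For small $\delta$, the values of $\gamma$ and $\chi$ used in Lemma 4 are still reached with $|\xi_i|\le\delta^{9/4}$, and $\mathcal X$ and $L$ are unchanged. The proof then applies as written. Thus the bound of Theorem 1, whose constant depends only on $L,p,r,a_1,\dots,a_r$, has the optimal order among analytic plants too. We have not shown that one fixed Lipschitz plant with $d=2$ needs the logarithmic factor.

## V. Case Studies

Two examples show why simpler filters do not give Theorem 1.

### A. Robust Filters

A direct extension of [8] would enforce $\psi_r\ge0$ for every parameter not yet excluded. On the plant (12), the models $\vartheta=\pm1$ require $u_1\ge u_2$ and $-u_1\ge u_2$. These conditions are incompatible with $u_2\ge1$, so such a filter is infeasible at time zero from every state. The program (9) is feasible at every sample.

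### B. Least Squares Estimates

One could also keep (9) and replace (8) by a least squares fit to the integral data. With the conventions of Section IV, take $d\ge2$, $\Theta=\mathcal U=[-1,1]$ and

$$
Dy_s=\theta v_1,\qquad Dv_i=v_{i+1}\quad(1\le i<d),\qquad Dv_d=u,
$$

so that $\psi_r=\vartheta u$. Let $k_d\equiv1$, $\hat\theta_0=1$ and $\theta=-1$.

Until time $\tau:=(\delta/2)^{1/d}$, apply the disturbance $2v_1$ in the equation for $y_s$, and afterwards apply none. This is admissible because $|v_1|\le t^d$. The data up to time $\tau$ are exactly those of the undisturbed model $\vartheta=1$, so the estimate stays at $1$ and $u=1$. Afterwards (9) returns $0$ or $1$, so $\psi_r(x,\theta,u)=-u\le0$. For small $\delta$, (11) gives

$$
h(x(1))\le-G_0(\delta/2)^{1/d}+rL\delta.
$$

This is worse than $\omega_d(\delta)$ for every $d\ge2$. For $d=2$, the selection rule (8) reduces a violation of order at least $\sqrt\delta$ to at most $C\delta\sqrt{\log(1/\delta)}$.

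## VI. Conclusions

We studied HOCBFs with linear class $\mathcal K$ functions that are valid on a compact set for each model in a convex family. With bounded inputs, exact state measurements and a known disturbance bound, the optimal worst-case violation has the order (1). A quadratic program evaluated at one pessimistic estimate attains this order without excitation. Over this class, the linear robustness of the known plant survives a relative degree gap of one and no larger gap.

It remains open whether a fixed Lipschitz plant with gap two can require the logarithmic factor, and whether the same orders are attainable when $\delta$ is unknown. We have not optimized the sampling period, the memory used by (5), or the dependence of the constants on $p$.
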